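# Parallel Outcomes by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Causal effects can be identified despite unmeasured confounding when an exposure has three conditionally independent outcomes. Zhou, Tang, Kong and Wang established this for a categorical confounder through an eigendecomposition. In this paper, we give a short proof of their theorem that involves no eigenvectors, matrix inverses or tensor uniqueness results. We pool the latent classes of two models that fit the same data, and count dimensions to show that the classes coincide in pairs. The same count proves their identification theorem for linear structural equation models, without its noncollinearity condition.

*Keywords:* Causal inference; Latent class model; Nonparametric identification; Unmeasured confounding.

## 1 Introduction

When a confounder is not recorded, the joint distribution of an exposure and one outcome does not in general determine the causal effect. Additional variables that depend on the confounder can restore identification, as in methods based on proxies (e.g. Kuroki and Pearl, 2014). Zhou et al. (2020) showed that other outcomes can play this role, even if the exposure affects all of them. Their main theorem identifies the potential outcome distributions from three conditionally independent outcomes when the confounder has $k$ levels.

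In this paper, we prove that theorem, under its original hypotheses, from two elementary facts: $k$ independent homogeneous linear equations in $2k$ unknowns have a $k$-dimensional solution space, and a polynomial can take prescribed values at finitely many points. Two models that fit the same data have $2k$ latent classes between them. The first fact yields a $k$-dimensional space of functions on these classes, and the second shows that it consists of the functions that are constant on matched pairs of classes. All parameters of the two models then agree, although none has been computed.

Earlier arguments for results of this kind follow three routes. The shortest diagonalizes the product of one observed probability table with the inverse of another. It goes back to latent structure analysis (Anderson, 1954), has a counterpart for three-way arrays (Harshman, 1972), and is used by Hu (2008), Kuroki and Pearl (2014) and Zhou et al. (2020). A second route appeals to the uniqueness theorem of Kruskal (1977); see Allman et al. (2009) and Guo et al. (2025). This moves the work into that theorem, and the concise proof by Rhodes (2010) treats the case needed here by diagonalization. A third route computes powers of latent conditional means recursively and then solves a moment problem (Gordon et al., 2021; Mazaheri et al., 2024). We also use such powers, but need only know that they lie in a certain subspace.

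Two further ideas in our proof have appeared elsewhere. Lovitz and Petrov (2023) pooled two decompositions with opposite signs and split the pooled terms into pairs. Their splitting theorem is much more general than we need, and rests on ear decompositions of matroids. In coding theory, it is standard that an algebra of vectors under entrywise multiplication has a basis of indicators (e.g. Mirandola and Zémor, 2015). Our contribution is the observation that, for parallel outcomes, one dimension count produces such an algebra and hence the pairing. We have not found this argument in the literature.

## 2 A framework for comparing parallel-outcome models

Let $X$ be an exposure, $U$ a latent confounder and $Y=(Y^{(1)},\ldots,Y^{(p)})$ the outcomes. Write $Y(x)$ for the potential outcome under exposure $x$, so that $Y=Y(x)$ on the event $X=x$. Only $(X,Y)$ is observed. Baseline covariates are left implicit, since one can argue within each stratum and then average. Assumptions, conditions and theorems are numbered as in Zhou et al. (2020). For categorical $U$, the assumptions are as follows.

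*Assumption 1* (Latent ignorability). $Y(x)$ and $X$ are independent given $U$, for every $x$.

*Assumption 2* (Positivity). $\mathrm{pr}(u\mid x)>0$ for every $u$ and $x$.

*Assumption 3* (Parallel outcomes). Given $(U,X)$, the components of $Y$ are mutually independent.

Assumptions 1 and 2 give $\mathrm{pr}\{y(x)\mid u\}=\mathrm{pr}(y\mid u,x)$, and hence the g-formula

$$
\mathrm{pr}\{y(x)\}=\sum_u \mathrm{pr}(y\mid u,x)\,\mathrm{pr}(u),\qquad \mathrm{pr}(u)=E\{\mathrm{pr}(u\mid X)\}. \tag{1}
$$

A quantity is identifiable if it has the same value in any two models, $\mathrm{pr}$ and $\mathrm{pr}^*$, that satisfy the stated hypotheses and give the same distribution of $(X,Y)$. We work directly with this definition.

## 3 Nonparametric identification

In this section we take $p=3$. We first explain the idea for binary variables and then state the general result, which is proved in full in §S1.

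Fix $x$ and consider two binary models that agree on the observed data. Together they have four latent classes, so the class-specific probabilities of an event form a vector in $\mathbb R^4$. Agreement on the distribution of $(Y^{(2)},Y^{(3)})$ says that the two vectors for the levels of $Y^{(2)}$ satisfy two homogeneous linear equations, one for each level of $Y^{(3)}$. The following condition makes both the vectors and the equations linearly independent.

*Condition 1* (Full rank). For every $x$, the matrix with entries $\mathrm{pr}(Y^{(2)}=i,Y^{(3)}=j\mid x)$ has full rank.

The equations then define a plane $H$ spanned by the two vectors, whose sum is the constant vector $1$. Let $a$ be the vector for the event $Y^{(1)}=1$. Agreement on the distribution of all three outcomes says that the two vectors stay in $H$ when multiplied entrywise by $a$. Hence $H$ contains $1$, $a$ and $a^2$.

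Three vectors in a plane are dependent, so the four entries of $a$ are roots of one nonzero polynomial of degree at most two. If each model contributes two distinct entries, both must contribute the same two, and this pairs their classes. The next condition makes the entries distinct and the pairing the same for every $x$.

*Condition 2* (No qualitative $U$–$X$ interaction). For any level $y$ of $Y^{(1)}$ and any $u_1<u_2$, the difference $\mathrm{pr}(Y^{(1)}=y\mid u_2,x)-\mathrm{pr}(Y^{(1)}=y\mid u_1,x)$ is nonzero, with a sign that does not depend on $x$.

Replacing the plane by a $k$-dimensional space gives the main result.

**Theorem 1** (Zhou et al., 2020). *Let $U$, $Y^{(2)}$ and $Y^{(3)}$ each have $k$ levels. Under Assumptions 1 and 3 and Conditions 1 and 2, the distributions $\mathrm{pr}\{y^{(j)}(x)\}$, $j=1,2,3$, are identifiable for all $x$.*

*Remark 1.* The original proof inverts an observed table, invokes uniqueness of an eigendecomposition, rescales the eigenvectors, repeats this for a second outcome, and solves for $\mathrm{pr}(u\mid x)$. The repetition can be avoided, but the spectral route still recovers the parameters one group after another. The proof in §S1 has none of these steps. The entries of $a$ are the eigenvalues in the original proof, but that property is never used.

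As in Zhou et al. (2020), the ranges of $X$ and $Y^{(1)}$ are unrestricted. For continuous variables, $\mathrm{pr}$ denotes a density, and the observed conditional distributions are treated as known at every argument. The proof uses Condition 2 at only one level $y_0$, which may be chosen freely. If the observed densities of two models are taken to agree only almost everywhere, Fubini's theorem supplies a level $y_0$ at which they agree for almost all $x$, and the conclusion holds for almost all $x$.

The proof also applies, without merging levels, when $Y^{(2)}$ and $Y^{(3)}$ have any finite numbers of levels and their table has rank $k$. The two mutually orthogonal families in §S1 then each span at least $k$ of the $2k$ dimensions, and hence exactly $k$.

## 4 Identification in linear structural equation models

The same count applies to the linear models

$$
X=\alpha_X^{\mathrm T}U+\epsilon_X,\qquad Y^{(j)}=\alpha_j^{\mathrm T}U+\beta_jX+\epsilon_j,\quad j=1,\ldots,p. \tag{2}
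$$

Here $\mathrm{Cov}(U)=I_r$, the variables $U,\epsilon_X,\epsilon_1,\ldots,\epsilon_p$ are mutually uncorrelated, and $\epsilon_X$ has standard deviation $\sigma_X>0$. Put $Y^{(0)}=X$ and define the row vectors

$$
\gamma_0=(\sigma_X,\ \alpha_X^{\mathrm T}),\qquad \gamma_j=(\sigma_X\beta_j,\ \alpha_j^{\mathrm T}+\beta_j\alpha_X^{\mathrm T}),\quad j=1,\ldots,p.
$$

These are the loadings on the orthonormal factors $(\epsilon_X/\sigma_X,U)$, so

$$
\mathrm{Cov}(Y^{(i)},Y^{(j)})=\gamma_i\gamma_j^{\mathrm T},\qquad 0\le i<j\le p. \tag{3}
$$

Let $\Gamma$ be the matrix with rows $\gamma_1,\ldots,\gamma_p$.

*Condition 3* (Submatrix rank). Whichever row of $\Gamma$ is deleted, the remaining rows include two disjoint sets of rank $r+1$.

*Condition 4* (Sparsity). The number $s$ of nonzero $\beta_j$ is less than $p-r$. The $p-s$ rows of $\Gamma$ with $\beta_j=0$ have rank $r$, and every other set of $p-s$ rows has rank $r+1$.

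Under Condition 3, the count identifies the column space of the matrix with rows $\gamma_0,\ldots,\gamma_p$. Condition 4 singles out $(1,\beta_1,\ldots,\beta_p)^{\mathrm T}$ within that space. Details are in §S2.

**Theorem 2.** *In model (2), Conditions 3 and 4 imply that $\beta_1,\ldots,\beta_p$ are identifiable.*

*Remark 2.* Zhou et al. (2020) use a theorem of Anderson and Rubin (1956) and a sparsity argument to locate the null effects. They then recover the other effects by two stage least squares, which requires their noncollinearity Condition 5. We keep their sparsity argument, and the first paragraph of §S2 is a pooled form of Anderson and Rubin's argument. Including the row $\gamma_0$ fixes the scale of $\beta$, so the regressions and Condition 5 are not needed.

## 5 Discussion

The two conditions of Theorem 1 have separate roles in our proof. Full rank makes the pooled space closed under multiplication by the conditional probabilities of $Y^{(1)}$. The absence of qualitative interaction turns this closure into a pairing of classes common to all exposure levels.

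Our argument establishes uniqueness and does not provide an estimator, for which the eigendecomposition remains useful. It also relies on finite dimension, and we make no claim about the continuous-confounder result in the supplement of Zhou et al. (2020).

## Supplementary material

### S1 Proof of Theorem 1

By Assumption 3, the matrix in Condition 1 is a sum of rank-one matrices, one for each $u$ with $\mathrm{pr}(u\mid x)>0$. Its rank is $k$, so positivity holds.

Let $\mathrm{pr}$ and $\mathrm{pr}^*$ satisfy the hypotheses and agree on $(X,Y)$. Choose a level $y_0$. By Condition 2, we can label $U$ in each model so that the probability of $Y^{(1)}=y_0$ given $(u,x)$ is strictly increasing in $u$ for every $x$. Now fix $x$, and define functions $a_y,b_i,c_j$ on the $2k$ points $\Omega=\{1,\ldots,k,1^*,\ldots,k^*\}$ by

$$
\begin{aligned}
a_y(u)&=\mathrm{pr}(Y^{(1)}=y\mid u,x), & a_y(u^*)&=\mathrm{pr}^*(Y^{(1)}=y\mid u,x),\\
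b_i(u)&=\mathrm{pr}(Y^{(2)}=i\mid u,x), & b_i(u^*)&=\mathrm{pr}^*(Y^{(2)}=i\mid u,x),\\
c_j(u)&=\mathrm{pr}(Y^{(3)}=j,U=u\mid x), & c_j(u^*)&=-\mathrm{pr}^*(Y^{(3)}=j,U=u\mid x).
\end{aligned}
$$

By Assumption 3, agreement of the observed distributions gives

$$
\sum_\Omega b_ic_j=0,\qquad \sum_\Omega a_yb_ic_j=0\qquad\text{for all } y,i,j. \tag{S1}
$$

*Step 1.* Let $H\subset\mathbb R^\Omega$ be the orthogonal complement of $c_1,\ldots,c_k$. The nonsingular matrix in Condition 1 has entries $\sum_{u=1}^k b_i(u)c_j(u)$, so the $b_i$ are linearly independent, and so are the $c_j$. Thus $\dim H=k$, and the first identity in (S1) makes the $b_i$ a basis of $H$. The second identity then says that $a_yH\subset H$. Since $1=\sum_i b_i\in H$, every polynomial in $a_y$ lies in $H$.

*Step 2.* Put $a=a_{y_0}$. For each value $t$ of $a$, the indicator of $\{a=t\}$ is the polynomial $\prod_{s}(a-s)/(t-s)$, where $s$ runs over the other values of $a$. These indicators are linearly independent members of $H$, so $a$ takes at most $k$ values. But

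$$
a(1)<\cdots<a(k),\qquad a(1^*)<\cdots<a(k^*),
$$

so the two lists coincide. Hence the indicators of the $k$ pairs $\{u,u^*\}$ form a basis of $H$.

*Step 3.* Since $a_y$ and $b_i$ lie in $H$, and $c_j$ is orthogonal to $H$,

$$
a_y(u)=a_y(u^*),\qquad b_i(u)=b_i(u^*),\qquad c_j(u)=-c_j(u^*).
$$

Multiplying these equalities shows that the two models give the same distribution of $(Y,U)$ given $X=x$. The labels were chosen before $x$, so this holds for every $x$. By (1), the potential outcome distributions agree. ∎

### S2 Proof of Theorem 2

Take two models that satisfy the hypotheses and agree on $(X,Y)$, and mark the second with stars. For $0\le i\le p$, put $b_i=(\gamma_i,\gamma_i^*)$ and $c_i=(\gamma_i,-\gamma_i^*)$ in $\mathbb R^{r+r^*+2}$. By (3), $b_i\perp c_j$ whenever $i\ne j$. Fix $j\ge1$. Condition 3 provides disjoint sets $I,J\subset\{1,\ldots,p\}\setminus\{j\}$, each indexing $r+1$ independent rows of $\Gamma$. The orthogonal complement $H$ of $\{c_l:l\in J\}$ has dimension $r^*+1$ and contains the $r+1$ independent vectors $b_i$, $i\in I$. Thus $r\le r^*$. By symmetry $r=r^*$, and these vectors form a basis of $H$. They are all orthogonal to $c_j$, and $b_j\in H$, so $b_j\perp c_j$ as well.

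As $j\geq 1$ was arbitrary, all of $b_0,\ldots,b_p$ are orthogonal to all of $c_1,\ldots,c_p$, and therefore lie in $H$. Let $G$ and $G^*$ have rows $\gamma_0,\ldots,\gamma_p$ and $\gamma_0^*,\ldots,\gamma_p^*$. Each has rank $r+1$, and the combined matrix $(G,G^*)$, whose rows are the $b_i$, has rank at most $r+1$. Hence $G$ and $G^*$ have the same column space.

By symmetry we may assume $s^*\le s$. The first column of $G^*$ is $\sigma_X^*(1,\beta^{*\mathrm T})^{\mathrm T}$, so $Gw=(1,\beta^{*\mathrm T})^{\mathrm T}$ for some $w\ne0$. Choose $p-s$ indices at which $\beta^*$ vanishes. The corresponding rows of $\Gamma$ annihilate $w$, so by Condition 4 they are the rows with $\beta_j=0$. These rows have rank $r$ and first entry zero, which forces $w=(\lambda,0,\ldots,0)^{\mathrm T}$. Therefore $(1,\beta^{*\mathrm T})=\lambda\sigma_X(1,\beta^{\mathrm T})$, and $\beta^*=\beta$. ∎
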